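# Hidden Sources in Deep Learning for Elliptic Inverse Problems: Sample Thresholds and the Role of Gradient Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations a Tikhonov-regularized physics-informed network needs in order to recover the source of an elliptic equation. For tanh networks with $L\ge2$ hidden layers, weight bound $R$ and slowly growing width, the threshold is $R^{2L-1+o(1)}$ in every dimension $d\ge2$ when values and gradients are observed. Above it, every empirical risk minimizer recovers the source. Below it, every minimizer fits the data and returns a source close to zero. We also find the threshold when only values are observed. It is strictly larger for $d\ge3$ and can be the square of the first. The main tool is a lower bound on the volume of a peak of a deep network.

**AMS subject classifications:** 65N21, 65N20, 68T07, 41A17

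**Key words:** Inverse source problem, physics-informed neural network, sample complexity, capacity, Remez inequality.

## 1. Introduction

Locating the wells that drain an aquifer, or the masses behind a gravity anomaly, amounts to finding the right-hand side of an elliptic equation from observations of its solution. In gravimetry the gradient of the solution can be observed as well.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, let $V$ be bounded, and suppose that

$$-\Delta u^\dagger+Vu^\dagger=f^\dagger\ \text{ in }\Omega,\qquad \partial_nu^\dagger=g\ \text{ on }\partial\Omega.\tag{1.1}$$

The source $f^\dagger$ is to be recovered from measurements $y^\delta,\mathbf z^\delta$ at $m$ points of $\Omega$, where

$$|y^\delta-u^\dagger|\le\delta,\qquad|\mathbf z^\delta-\nabla u^\dagger|_\infty\le\delta.\tag{1.2}$$

Duan, Jiao, Yang and Zhang [7] represent the state and the source by two tanh networks. They minimize a physics-informed loss [16] with an $H^1$ penalty on the source, and prove the rate $\delta^{1/2}$ up to logarithms. For depth $L$, weight bound $R$ and $S$ nonzero weights, their generalization bound [7, (5.18)] calls for about $\delta^{-4}S(SR)^{8L}$ observations. The recent survey [10] presents the same analysis. Related methods are studied in [15, 18].

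Since the metric entropy of these networks is logarithmic in $R$, one may suspect that the power of $R$ is an artifact of the proof. This leads to two questions.

1. Does the estimator need a number of observations that grows like a power of $R$, and if so, which power?
2. Gradient measurements enter [7] for the sake of a stability estimate. Do they change this power?

To our knowledge, neither has been addressed. Doumèche, Biau and Boyer [6] construct overfitting minimizing sequences with unbounded weights, and restore consistency by a ridge penalty. Langer [11] proves non-uniqueness of minimizers for unrestricted width. Ling, Ma and Sun [12] prove convergence on subclasses that satisfy an inverse inequality. These works give no lower bound on the sample size in terms of $R$.

The closest lower bounds are those of Berner, Grohs and Voigtlaender [1] and Grohs and Trödler [8], who hide a narrow bump between the sample points. There the unknown is itself a worst-case network. Here it is one fixed smooth source, and the issue is what the exact minimizers do.

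### 1.1. Contributions

1. With gradient data and $m\le R^\gamma$, $\gamma<2L-1$, we show that *every* minimizer loses the source. The state network concentrates it on thin sets that contain no sample point, and the Tikhonov term rewards this (Theorem 3.1).
2. We prove that every exponent $\gamma>2L-1$ suffices when the width grows slowly. For arbitrary width $W$, about $\delta^{-3}W^2(WR)^{2L}$ observations give the rate $\delta^{1/2}$ for the clipped reconstruction (Theorem 3.3).
3. We find the exact exponent without gradient data. Under the weight constraints of [7] it is $2L$ for $d\ge3$. For $d\ge4$ and large output weights it is $4L-2$ (Corollary 3.1).

### 1.2. Preliminaries and notations

Fix $L\ge2$ and $a\ge1$, and let $W,R\ge3$.

**Definition 1.1.** The class $\mathcal N$ consists of the fully connected tanh networks $\mathbb R^d\to\mathbb R$ with $L$ hidden layers of width at most $W$. The weights and biases of the hidden layers are bounded in modulus by $R$, and those of the affine output layer by $R^a$.

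The weight constraint of [7] is the case $a=1$. We assume that $u^\dagger$ and $f^\dagger$ extend to $C^3$ functions on $\mathbb R^d$, which we take to be supported within distance $1$ of $\Omega$.

Constants $c,C>0$ may depend on $\Omega,V,u^\dagger,f^\dagger,L,a$ and on parameters fixed in a statement, such as $\beta,\gamma,C_0$. They never depend on $W,R,m,\delta,\lambda,\varepsilon,\tau$.

We write $\Omega_\varepsilon=\{x:\operatorname{dist}(x,\Omega^c)>\varepsilon\}$ and

$$[v]_M=\min\{|v|,M\},\qquad\|v\|_*=\|[v]_1\|_{L^2(\Omega)}.$$

If $f$ is clipped to $[-B,B]$ with $B\ge\max\{1,\|f^\dagger\|_\infty\}$, then its $L^2$ error is at most $2B\|f-f^\dagger\|_*$.

Section 2 describes the estimator and a stability estimate. Section 3 states the main results, Section 4 proves them, and Section 5 discusses their scope. Standard tools are collected in Appendix A.

## 2. Reconstruction Methods

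Given $x_1,\dots,x_m\in\Omega$, put $\|v\|_m^2=\frac{|\Omega|}m\sum_i|v(x_i)|^2$. Define $\|\cdot\|_{\partial,m}$ in the same way from $m$ boundary points at which the normal exists. For $q\in\{0,1\}$, the empirical risk is

$$\begin{aligned}\widehat L_\lambda(u,f)={}&\|u-y^\delta\|_m^2+q\|\nabla u-\mathbf z^\delta\|_m^2+\lambda\big(\|f\|_m^2+\|\nabla f\|_m^2\big)\\&+\|f+\Delta u-Vu\|_m^2+\|\partial_nu-g\|_{\partial,m}^2.\end{aligned}\tag{2.1}$$

The case $q=1$ is the risk of [7], and $q=0$ discards the gradient data. We denote by $(\hat u,\hat f)$ any minimizer over $\mathcal N\times\mathcal N$. Minimizers exist by compactness.

At the sample sizes we consider, we will not control the population risk. We therefore need a variant of [7, Theorem 2.1] that ignores an exceptional set. Throughout, put

$$w=u-u^\dagger,\qquad h=f-f^\dagger,\qquad r=f+\Delta u-Vu.$$

**Theorem 2.1** (Stability Outside an Exceptional Set). *Let $\varepsilon\in(0,1)$ and $u,f\in C^2(\mathbb R^d)$. Let $\chi\in C^2(\mathbb R^d;[0,1])$ vanish on an open set $Z$, and put $U=\Omega_\varepsilon\setminus Z$. Suppose that*

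$$\|w\|_{L^2(U)}+q\|\nabla w\|_{L^2(U)}+\|r\|_{L^2(U)}\le C_0\varepsilon,\qquad\|h\|_{L^2(U)}+\|\nabla h\|_{L^2(U)}\le C_0,\tag{2.2}$$

$$|\{\chi\ne1\}|+\|\nabla\chi\|_{L^2}^2+(1-q)\|w\Delta\chi\|_{L^1(U)}\le C_0\varepsilon.\tag{2.3}$$

*Then $\|f-f^\dagger\|_*\le C\varepsilon^{1/(3-q)}$.*

**Remark 2.1.** With gradient data, $Z$ needs only small $H^1$ capacity. Without them, second derivatives of the cutoff appear. This distinction, and the cutoff argument, come from the theory of removable singularities [9].

## 3. Convergence Analysis

Put $d_*=\min\{d,4\}$ and define

$$\gamma_1=2L-1,\qquad\gamma_0=2L-1+\min\Big\{a,\ \big(L-\tfrac12\big)(d_*-2)\Big\}.\tag{3.1}$$

### 3.1. Collapse of the reconstruction

Let $\pi_\varepsilon$ be the fraction of the points $x_i$ that lie outside $\Omega_\varepsilon$. For uniform samples, $\mathbb E\pi_\varepsilon\le C\varepsilon$.

**Theorem 3.1** (Collapse). *Let $\gamma<\gamma_q$. There is $C$ such that the following holds whenever*

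$$0<\varepsilon\le\tfrac12,\qquad R\ge\varepsilon^{-C},\qquad W\ge(\varepsilon^{-1}\log R)^C,\qquad m\le R^\gamma.$$

*For every position of the points, all data satisfying (1.2) and every $\lambda>0$, each minimizer satisfies*

$$\lambda\big(\|\hat f\|_m^2+\|\nabla\hat f\|_m^2\big)\le\widehat L_\lambda(\hat u,\hat f)\le C(\delta^2+\varepsilon^2+\pi_\varepsilon).$$

**Remark 3.1.** For exact data and $\varepsilon^2+\pi_\varepsilon\ll\lambda$, all residuals are small and $\hat f$ nearly vanishes on the sample, whatever $f^\dagger$ is. The statement is deterministic, so it also covers grids and quasi-Monte Carlo points.

### 3.2. The volume of a peak

The next result says that a network, or one of its derivatives, cannot be large at a point without being large on a set that the sample will detect.

**Theorem 3.2** (Volume of a Peak). *Let $\beta>0$ and $\rho=c(WR)^{1-L}$, with $c\le1$ sufficiently small. Let $(K,H)$ be either of the pairs*

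$$\begin{aligned}&\text{(i)}&&K=C,&&H=C(WR)^{2L}\log^{2d}(WR),\\&\text{(ii)}&&K=C(WR)^\beta\big(W\log(WR)\big)^{C\log W},\quad&&H=K(WR)^{2L-1},\end{aligned}$$

*with $C$ sufficiently large. Let $F$ be $u$, $\partial_iu$ or $\Delta u$ for some $u\in\mathcal N$. If $t\ge1$, $x\in\mathbb R^d$ and*

$$|\{|F|>t\}\cap B(x,s)|\le s^{d-2}/H\qquad\text{for all }s\in[H^{-1/2},\rho],\tag{3.2}$$

*then $|F(x)|\le Kt$.*

**Remark 3.2.** A neuron of the last hidden layer can switch across a sheet of thickness $R^{-L}$. The Hessian of its argument, however, is at most of order $R^{2L-1}$, so a thin sheet must be long. The difficulty in (ii) is that many curved sheets might cancel everywhere except near one point.

### 3.3. Convergence rates

From now on the $x_i$ are independent and uniform in $\Omega$. Put $J=1$ if $q=1$, and $J=\min\{WR^a,H^{(d_*-2)/2}\}$ if $q=0$.

**Theorem 3.3** (Recovery). *Let $(K,H)$ be either pair of Theorem 3.2, and fix $C_0\ge1$. Suppose that $0<\lambda\le1/2$, $\delta^2\le\lambda$, $R\ge\lambda^{-1/2}$, $0<\tau<1$ and*

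$$m\ge C\lambda^{-3/2}K^2HJ\log H\,\big(W^2\log(WR)+\log(1/\tau)\big).\tag{3.3}$$

*With probability at least $1-\tau$, every $(u,f)\in\mathcal N\times\mathcal N$ with $\widehat L_\lambda(u,f)\le C_0\lambda$ satisfies*

$$\|f-f^\dagger\|_*\le C\lambda^{1/(6-2q)}.$$

*If moreover $W,R\ge\lambda^{-C}$, the conclusion holds for every minimizer.*

**Remark 3.3.** For $\lambda=\delta^2$, the rates are $\delta^{1/2}$ with gradient data and $\delta^{1/3}$ without. A network with $S$ nonzero weights has width at most $S$ once idle neurons are deleted. For the clipped error, choice (i) thus replaces $\delta^{-4}S(SR)^{8L}$ by $\delta^{-3}S^2(SR)^{2L}$, up to logarithms.

**Corollary 3.1** (Sharp Thresholds). *Fix $\gamma>0$ and let $m=\lfloor R^\gamma\rfloor$. Let $R\to\infty$, $\lambda\to0$ and $\delta^2/\lambda\to0$. Suppose that*

$$W\ge(\lambda^{-1}\log R)^C,\qquad\log W=o\big(\sqrt{\log R}\big),$$

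*with $C$ sufficiently large. Then, in probability and uniformly over all minimizers,*

$$\|\hat f\|_*\to0\quad\text{if }\gamma<\gamma_q,\qquad\qquad\|\hat f-f^\dagger\|_*\to0\quad\text{if }\gamma>\gamma_q.$$

Table 1 lists the thresholds. Gradient data leave the exponent unchanged in the plane and lower it in every higher dimension.

Table 1: The sample threshold, up to a factor $R^{o(1)}$.

| Data | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Values and gradients, any $a$ | $R^{2L-1}$ | $R^{2L-1}$ | $R^{2L-1}$ |
| Values only, $a=1$ | $R^{2L-1}$ | $R^{2L}$ | $R^{2L}$ |
| Values only, $a\ge2L-1$ | $R^{2L-1}$ | $R^{3L-3/2}$ | $R^{4L-2}$ |

## 4. Proofs of Lemmas and Theorems

### 4.1. Proof of the stability estimate

*Proof of Theorem 2.1.* Put $\sigma=\varepsilon^{1/(3-q)}$, so that $\varepsilon\le\sigma^2$. The Lipschitz domain $\Omega$ is covered by finitely many subsets $O$, each with a ball $B_O\subset B(0,1)$ of inward directions, such that

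$$\operatorname{dist}(x+\theta y,\Omega^c)\ge c\operatorname{dist}(x,\Omega^c)\qquad(x\in O,\ y\in B_O,\ 0\le\theta\le1).$$

Fix $O$ and a probability density $\mu\in C_c^\infty(B_O)$. On $O'=O\cap\Omega_{\varepsilon/c}$ define $\mathcal Mv(x)=\int v(x+\sigma y)\mu(y)\,dy$. For $p=1,2$, the operator $\mathcal M\partial^\alpha:L^p(\Omega_\varepsilon)\to L^p(O')$ has norm at most $C\sigma^{-|\alpha|}$.

Call a function on $O'$ *small* if it is the sum of a term of $L^2$ norm $O(\sigma)$ and a term of $L^1$ norm $O(\sigma^2)$. On $\Omega_\varepsilon$ we have $\|\chi\nabla h\|_{L^2}\le C$ and $\|h\nabla\chi\|_{L^1}\le C\sigma$. Hence

$$\chi h-\mathcal M(\chi h)=-\sigma\int\!\!\int_0^1y\cdot(\chi\nabla h+h\nabla\chi)(\cdot+\theta\sigma y)\,\mu(y)\,d\theta\,dy$$

is small. Next, $h=r+Vw-\Delta w$, and

$$\chi\Delta w=\operatorname{div}(\chi\nabla w)-\nabla\chi\cdot\nabla w=\Delta(\chi w)-2\operatorname{div}(w\nabla\chi)+w\Delta\chi.$$

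Use the first expression if $q=1$ and the second if $q=0$. Then $\mathcal M(\chi h)$ is the sum of terms of $L^2$ norm $O(\varepsilon\sigma^{q-2})$ and terms of $L^1$ norm $O(\varepsilon^{3/2}/\sigma+\varepsilon)$. It is therefore small, and so is $\chi h$.

Since $[A+B]_1^2\le2A^2+2|B|$, we get $\int_{O'}[\chi h]_1^2\le C\sigma^2$. The sets $\{\chi\ne1\}$ and $\Omega\setminus\Omega_{\varepsilon/c}$ have measure $O(\varepsilon)$, which completes the proof. $\square$

### 4.2. Proof of the collapse

We first show that $\mathcal N$ reproduces very narrow Gaussians. For the use of finite differences of tanh, compare [5].

**Lemma 4.1.** *Let $0<\beta<1/8$, $R\ge C$ and $t_0=R^{-(2L-1)(1-\beta)}$. Let $v$ be a sum of at most $\min\{R^\beta,W/C\}$ terms of the form*

$$b\exp\Big(-\sum_{i=1}^d\frac{(x_i-p_i)^2}{4t_i}\Big),\qquad|b|\le R^{a-3\beta},\quad t_i\ge t_0,\quad\operatorname{dist}(p,\Omega)\le1.$$

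*Then some $u\in\mathcal N$ satisfies $\|u-v\|_{C^2(\mathbb R^d)}\le1/R$.*

*Proof.* Consider one term. Put $R_1=R^{1-\beta}$ and $\xi_i=(x_i-p_i)/\sqrt{4R_1t_i}$. The slope of $\xi_i$ is at most $R_1^{L-1}$.

Let $T_A(\xi)=A\tanh(\xi/A)$. A chain of single neurons with weights at most $R_1$ delivers to layer $L-1$ the argument

$$\Theta(\xi_i)=T_{R_1}\circ T_{R_1^2}\circ\dots\circ T_{R_1^{L-2}}(\xi_i),$$

where $\Theta$ is the identity if $L=2$. The function $\Theta$ is odd and $\Theta'(0)=1$. Uniformly in $R$, it is holomorphic and bounded near $0$, its first two derivatives are bounded on $\mathbb R$, and $|\Theta(\xi)|\ge c\min\{|\xi|,1\}$.

Put $X=\cosh2\Theta-1$. Near $0$ we have $\xi^2=\Upsilon(X)$, where $\Upsilon(X)=X/2+\cdots$ is holomorphic and bounded uniformly in $R$. Fix a large integer $P$ and let $\Pi_0(X)=\prod_{l=1}^P(X+1+\cosh2l)$. Let $\Pi$ be the Taylor polynomial of $\Upsilon\Pi_0$ of degree $P-1$, plus $CX^P$. For large $C$ we have $\Pi(X)\ge c(X+X^P)$ on $[0,\infty)$. Thus $\varpi(\xi)=\Pi(X)/\Pi_0(X)$ satisfies

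$$\varpi(\xi)=\xi^2+O(\xi^{2P})\ \text{ near }0\text{ in }\mathbb C,\qquad\varpi(\xi)\ge c\min\{\xi^2,1\}\ \text{ on }\mathbb R.$$

By partial fractions and the identity

$$\tanh(\Theta+l)-\tanh(\Theta-l)=\frac{2\sinh2l}{X+1+\cosh2l},$$

$\varpi$ is an affine combination, with bounded coefficients, of $2P$ neurons of layer $L-1$. Treating $|\xi|\le R_1^{-1/4}$ and its complement separately, we obtain

$$\|e^{-R_1\varpi(\xi)}-e^{-R_1\xi^2}\|_{C^2(\mathbb R)}\le CR_1^{3-P/2}.\tag{4.1}$$

Let $Y=R_1\sum_i\varpi(\xi_i)\ge0$. For $\vartheta=lR^{-\beta}$, $1\le l\le P$, one neuron of layer $L$ produces

$$E_\vartheta:=\frac{e^{-Y}}{1+\vartheta e^{-Y}}=\frac1{2\vartheta}\Big(1-\tanh\frac{Y-\log\vartheta}2\Big).$$

Taking the $P$-th finite difference in $\vartheta$ at $0$ gives

$$\sum_{l=1}^P(-1)^{l-1}\binom PlE_{lR^{-\beta}}=e^{-Y}+O(R^{-\beta P}),\tag{4.2}$$

uniformly for $Y\ge0$ and together with two derivatives in $Y$.

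Passing to derivatives in $x$ costs a power of $R$ that is independent of $P$. For large $P$, (4.1) and (4.2) therefore approximate the Gaussian to within $R^{-a-2}$ in $C^2$. Place these subnetworks side by side. The hidden parameters are $O(R_1)$, the output weights are $O(R^{a-2\beta})$, and the output bias is $O(R^{a-\beta})$. The resulting network belongs to $\mathcal N$. $\square$

We now replace the source by a lattice of thin concentrated sources, in the spirit of the correctors of Cioranescu and Murat [4]. We use Gaussian quasi-interpolation [14] and Gaussian expansions of potentials [2]. Avoiding the sample by averaging is the device of [1].

*Proof of Theorem 3.1.* It suffices to construct $u\in\mathcal N$ with $\widehat L_\lambda(u,0)\le C(\delta^2+\varepsilon^2+\pi_\varepsilon)$.

Choose $\beta\in(0,1/8)$ with $\gamma+5L\beta\le\gamma_q$, and put $\omega=\varepsilon^4/\log R$ and $\eta=\omega^4$. By the hypotheses, any prescribed power of $1/\omega$ may be assumed smaller than both $R^\beta$ and $W$.

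**Step 1.** *Quasi-interpolation.* Let $\Gamma(t,\xi)=(4\pi t)^{-1/2}e^{-\xi^2/4t}$. Sums over $p$ run over the lattice $\theta+\eta\mathbb Z^d$, where $\theta$ is uniform in $[0,\eta)^d$. For times $s_i\in[\omega^2,2\omega^2]$ and $\varphi\in C_c^3(\mathbb R^d)$, put

$$I\varphi(x)=\eta^d\sum_p\varphi(p)\prod_i\Gamma(s_i,x_i-p_i).$$

This Riemann sum differs from the corresponding convolution by at most $C\eta\omega^{-3}\|\varphi\|_{C^1}$ in $C^2$. Hence, in any dimension and for every $\theta$,

$$\|I\varphi-\varphi\|_{C^2}\le C\omega\|\varphi\|_{C^3}.\tag{4.3}$$

**Step 2.** *The corrector.* Let $k=2$ if $q=1$, and $k=d_*$ if $q=0$. Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. Put $t_1=t_2=t_0$. For $2<i\le k$ put $t_i=t_*$, where

$$t_*^{-(k-2)/2}=\min\{R^{a-4\beta},\,t_0^{-(k-2)/2}\}.$$

Then $t_0\le t_i\le R^{-1/2}\le\omega^2$, and (3.1) gives

$$\prod_{i\le k}\sqrt{t_i}\le R^{-\gamma_q+(4L-1)\beta}.\tag{4.4}$$

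Define

$$G_t(x')=\prod_{i\le k}\Gamma(t+t_i,x_i),\qquad\widetilde G(x'')=\prod_{i>k}\Gamma(\omega^2,x_i),\qquad\Phi=\int_0^{\omega^2}G_t\,dt.$$

By the heat equation, $-\Delta\Phi=G_0-G_{\omega^2}$. Let $\varphi$ be $f^\dagger$ times a cutoff that equals $1$ on $\Omega_\varepsilon$ and is supported in $\Omega_{\varepsilon/2}$. We may assume $|\varphi|\le C$ and $\|\varphi\|_{C^3}\le C\varepsilon^{-3}$. Set

$$v(x)=\eta^d\sum_p\varphi(p)\,\Phi(x'-p')\,\widetilde G(x''-p'').$$

Let $v_0$ be the same sum with $G_0$ in place of $\Phi$. Taking $G_{\omega^2}\widetilde G$ as the kernel of $I$, we have

$$(-\Delta+V)(u^\dagger+v)=(f^\dagger-I\varphi)+v_0+(V-\Delta_{x''})v.\tag{4.5}$$

By (4.3), $\|f^\dagger-I\varphi\|_m^2\le C(\varepsilon^2+\pi_\varepsilon)$. On $\partial\Omega$ we have $|\nabla v|\le R^Ce^{-\varepsilon^2/(32\omega^2)}\le1/R$.

**Step 3.** *Choice of the shift.* Fix $x$ and $t\le\omega^2$. The random variable $X_t=\eta^k\sum_{p'}G_t(x'-p')$ has mean $1$, and

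$$0\le X_t\le C\prod_{i\le k}\Big(1+\frac\eta{\sqrt{t+t_i}}\Big)\le C\Big(\frac{\omega^2}{t+t_0}\Big)^{k/2}.$$

Since $k\le4$, it follows that $(\mathbb EX_t^2)^{1/2}\le C\omega^2/(t+t_0)$. Replacing $G_t$ by $|\nabla G_t|$ multiplies the bounds on the mean and on the maximum by $C(t+t_0)^{-1/2}$. For $k=2$, the root mean square is then at most $C\omega/(t+t_0)$.

By (4.3) in $d-k$ variables, each function $\eta^{d-k}\sum_{p''}\varphi(p',p'')\widetilde G(\cdot-p'')$ has $C^2$ norm at most $C\varepsilon^{-3}$. Integrating in $t$ and applying Minkowski's inequality, we find

$$\mathbb E\big[\|v\|_m^2+q\|\nabla v\|_m^2+\|\Delta_{x''}v\|_m^2\big]\le C\varepsilon^{-6}\omega^2\log^2R=C\varepsilon^2.\tag{4.6}$$

Say that $x$ is *hit* if some $p$ satisfies $|x_i-p_i|\le\sqrt{t_i}\log R$ for all $i\le k$. If $x$ is not hit, then $|v_0(x)|\le R^Ce^{-(\log R)^2/4}\le1/R$. By (4.4), the probability that some sample point is hit is at most $mR^{-\gamma_q+4L\beta}\le R^{-\beta}<1/2$.

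By Markov's inequality we can therefore fix a shift for which no sample point is hit and the bracket in (4.6) is $O(\varepsilon^2)$. Then (4.5) yields

$$\widehat L_\lambda(u^\dagger+v,0)\le C(\delta^2+\varepsilon^2+\pi_\varepsilon).$$

**Step 4.** *Realization by a network.* Divide $[0,\omega^2]$ into $O(\log R)$ intervals, on each of which $t+t_0$ varies by a factor at most $2$. On the Bernstein ellipse of parameter $2$ around such an interval, $t\mapsto G_t$ is holomorphic and its $C^2$ norm is at most $R^C$. Gauss–Legendre quadrature with $O(\log R)$ nodes per interval therefore approximates $\Phi$ to within $R^{-2}$ in $C^2$. The weight at a node $t$ is at most $t+t_0$.

It follows that $v$ is within $1/R$, in $C^2$, of a sum of $O(\eta^{-d}\log^2R)$ Gaussians. Their coefficients are at most $C\prod_{2<i\le k}t_i^{-1/2}\le R^{a-3\beta}$. Add $Iu^\dagger$ and apply Lemma 4.1. This gives $u\in\mathcal N$ with $\|u-u^\dagger-v\|_{C^2}\le C\varepsilon$, as required. $\square$

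### 4.3. Proof of the peak estimate

The following lemma rules out the cancellation described in Remark 3.2.

**Lemma 4.2** (Remez Inequality for Sums of Sheets). *Let $p\ge1$, $N\ge2$ and $2\le n\le e^N$. Let*

$$G(\xi,y)=\sum_{j=1}^n\varphi_j\big(\xi-\zeta_j(y),y\big),$$

*where the $\zeta_j$ are real polynomials of degree at most $p$. Suppose that each $\varphi_j$ is holomorphic and bounded by $e^N$ on $\{|\operatorname{Im}\xi|<1\}\times\{|y|<2\}$, and that $|\varphi_j(\xi,y)|\le1/n$ for real $\xi,y$ with $|\xi|\ge N$, $|y|\le1$.*

*Put $K_0=(nN)^{C\log n}$, with $C=C(p)$ large. If $\sup_{\xi\in\mathbb R}|G(\xi,y)|\le1$ for all $y\in[-1,1]$ outside a set of measure at most $1/K_0$, then $\sup_{\xi\in\mathbb R}|G(\xi,0)|\le K_0$.*

*Proof.* Put $T=2N(16n^2N^2)^p$ and $r_k=(C_1nT)^{-k}$, with $C_1=C_1(p)$ large. Only indices $k\le\log_2n+2$ will occur, so we may assume $1/K_0\le r_k/(2N^2)$.

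Join $i$ and $j$ at level $k$ if $|\zeta_i-\zeta_j|\le T$ on $[-r_k,r_k]$. Call the connected components *$k$-clusters*. Each $(k+1)$-cluster is a union of $k$-clusters. Write $G_I$ for the part of the sum with indices in $I$.

*Separation.* If $i,j$ lie in different $k$-clusters, Lemma A.1(a) shows that $\{|y|\le r_k:|\zeta_i-\zeta_j|\le2N\}$ has measure at most $r_k/(2n^2N^2)$. Outside all these sets, the intervals $[\zeta_j-N,\zeta_j+N]$ of different clusters are disjoint. At each $\xi$, either $|G_I|\le1$ or $|G-G_I|\le1$ then holds. Hence, for every $k$-cluster $I$,

$$\sup_\xi|G_I(\xi,y)|\le2\quad\text{on }[-r_k,r_k]\text{, outside a set of measure at most }r_k/N^2.\tag{4.7}$$

*Analyticity.* If $i,j$ lie in the same $k$-cluster $I$, then $|\zeta_i-\zeta_j|\le nT$ on $[-r_k,r_k]$. The derivative of this difference is at most $C(p)nT/r_k$ on the complex disc $|y|\le r_k$. Thus $|\operatorname{Im}(\zeta_i-\zeta_j)|<1$ for $|y|<2r_{k+1}$. For real $\xi$, the function $y\mapsto G_I(\xi+\zeta_i(y),y)$ is therefore holomorphic on that disc and bounded by $e^{2N}$.

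*Counting.* Put $b_k=(C_2n)^k$. Call a $k$-cluster $I$ *heavy* if $|G_I(\xi,y)|>b_k$ for some real $\xi,y$ with $|y|\le r_{k+1}$.

Suppose that a $(k+1)$-cluster $I'$ contains at most one heavy $k$-cluster. Then some $k$-cluster $I\subset I'$ satisfies $|G_{I'}-G_I|\le nb_k$ for $|y|\le r_{k+1}$. By (4.7) for $I'$, we have $\sup_\xi|G_I|\le2+nb_k$ on this interval, outside a set of measure $r_{k+1}/N^2$. Analyticity and Lemma A.1(b) extend the bound to the whole interval, at the cost of an absolute factor. For large $C_2$, it follows that $I'$ is not heavy.

By induction, a heavy $k$-cluster has at least $2^k$ members. None exists for $k=\lfloor\log_2n\rfloor+1$, and so $|G(\xi,0)|\le nb_k\le K_0$. $\square$

*Proof of Theorem 3.2.* We use twice the following consequence of polar coordinates:

$$\text{a set meeting every line through }0\in\mathbb R^l\text{ in length greater than }b\text{ has measure at least }cb^l.\tag{4.8}$$

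**Step 1.** *Normalization, and case (i).* For $|\operatorname{Im}z|\le1$ we have $|\tanh z|\le2$ and $|\operatorname{Im}\tanh z|\le4|\operatorname{Im}z|$. By induction, the arguments of all neurons in layers $1,\dots,L-1$ stay in this strip when $|\operatorname{Im}x|<3\rho$. On this tube, the arguments of layer $L$ are holomorphic and bounded by $3WR$.

Replace $F$ by $F(x+\rho\,\cdot)/t$. The chain rule and Cauchy's estimates give

$$F=\sum_{j=1}^nF_j,\qquad F_j=A_j\,\sigma_j(z_j),\qquad\sigma_j\in\{\tanh,\tanh',\tanh''\},\qquad n=3W.$$

Here $A_j$ and $z_j$ are holomorphic on $\{|\operatorname{Im}x|<1\}$ and real on $\mathbb R^d$. On this tube they satisfy

$$|\nabla z_j|\le Q,\qquad\|D^2z_j\|\le Q,\qquad nQ(1+|A_j|)\le e^{N/8},$$

where $Q=CWR$ and $N=C\log(WR)$ have large constants. Hypothesis (3.2) becomes

$$|\{|F|>1\}\cap B(0,s)|\le s^{d-2}/H'\quad\text{for }H'^{-1/2}\le s\le1,\qquad H'=H\rho^2.\tag{4.9}$$

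We must bound $|F(0)|$.

The $\sigma_j$ are holomorphic and bounded on $\Sigma=\{z:|\operatorname{Im}z|\le\max(1,|\operatorname{Re}z|)\}$. Thus $|F_j|\le Ce^{N/8}/n$ wherever $z_j\in\Sigma$. Call a quantity *negligible* if it is $O(e^{-N/9}/n)$. A sum of $O(n)$ negligible terms is at most $1$.

On the complex ball of radius $1/Q$, the function $F$ is holomorphic and bounded by $e^N$. Let $s=1/(2Q)$ and $H'\ge CQ^2N^{2d}$. By (4.8) and (4.9), some diameter of $B(0,s)$ meets $\{|F|>1\}$ in length at most $s/N^2$. Lemma A.1(b) gives $|F(0)|\le C$, which proves (i).

**Step 2.** *Induction on scales.* We turn to (ii). Choosing a direction at random, we find a unit vector $e$ such that

$$|\nabla z_j(0)|\le\nu|\alpha_j|\ \text{ for all }j,\qquad\text{where }\alpha_j=e\cdot\nabla z_j(0),\quad\nu=C(d)\,n.$$

We may assume $Q\ge4000\nu$. With the kernel $\phi$ of Lemma A.2 and $\phi_\ell=\ell^{-1}\phi(\cdot/\ell)$, put

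$$\mathcal P_\ell F(x)=\int\phi_\ell(t)F(x+te)\,dt,\qquad\mathcal D_\ell=\mathcal P_\ell-\mathcal P_{2\ell},$$

$$\ell_k=\frac{2^k}{2NQ},\qquad s_k=\frac1{4000\,\nu NQ\,\ell_k}.$$

Let $k_*\ge0$ be the last index with $s_k\ge4N\ell_k$. Then $k_*\le N-1$, and $(1000\nu Q)^{-1/2}\le s_k\le1/2000$ for $k\le k_*$. By Lemma A.2, $|F-\mathcal P_{\ell_0}F|\le1$ on $\mathbb R^d$.

Fix an integer $p\ge d/\beta$. Let $K_0\ge N^2$ be the constant of Lemma 4.2 with $60N$ in place of $N$, and put $K_1=4NK_0$. The choice (ii) allows us to assume

$$H'\ge CQ^{1+d/p}(\nu N^3K_0)^d,\qquad K\ge CNK_1.\tag{4.10}$$

We claim that

$$|\mathcal D_{\ell_k}F|\le K_1\quad\text{on }B(0,8s_k),\qquad0\le k\le k_*.\tag{4.11}$$

Assume this for all indices below $k$, and write $\ell=\ell_k$ and $s=s_k$. Telescoping gives

$$|F-\mathcal P_\ell F|\le NK_1\quad\text{on }B(0,16s).\tag{4.12}$$

**Step 3.** *Good lines.* Call $x\in B(0,9s)$ *good* if

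$$|\{|\xi|\le4s:|F(x+\xi e)|>1\}|\le\ell/(N^2K_1).$$

The function $\xi\mapsto\mathcal P_\ell F(x+\xi e)$ is entire, and is bounded by $e^N$ for $|\operatorname{Im}\xi|\le2\ell$. If $x$ is good, then by (4.12) this function is at most $1+NK_1$ on $[-4s,4s]$ outside the displayed set. Apply Lemma A.1(b) on subintervals of length $2\ell$, and then (4.12) again. We obtain $|F(x+\xi e)|\le CNK_1$ for all $|\xi|\le4s$.

This bound improves itself. In a convolution at a point with $|\xi|\le s$, the set where $|F|\le1$ contributes at most $\sqrt{\pi N}$. The displayed set contributes at most $C/N$, and the tails at most $1$. Hence

$$|\mathcal P_\ell F(x+\xi e)|\le N,\quad|\mathcal P_{2\ell}F(x+\xi e)|\le N\qquad(x\text{ good},\ |\xi|\le s).\tag{4.13}$$

Put $y_0=s/(20\nu)$ and $\theta=y_0(NQ)^{-1/p}/4$, and fix $x\in B(0,8s)$. There is a unit vector $v\perp e$ such that

$$x+yv\text{ is good for all }y\in[-\theta,\theta]\text{ outside a set of measure at most }\theta/K_0.\tag{4.14}$$

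Otherwise (4.8) in $e^\perp$ and Fubini's theorem would give

$$|\{|F|>1\}\cap B(0,13s)|\ge c\Big(\frac\theta{K_0}\Big)^{d-1}\frac\ell{N^2K_1}\ge\frac{c\,s^{d-2}}{Q^{1+d/p}(\nu N^3K_0)^d},$$

where we used $s\ell=1/(4000\nu NQ)$. This contradicts (4.9) and (4.10).

**Step 4.** *The sheets.* Regard all functions as functions of $(\xi,y)$ through $x+\xi e+yv$. For complex $|\xi|\le14s$ and $|y|\le y_0$,

$$|\nabla z_j-\nabla z_j(0)|\le25Qs=1/(160\nu N\ell).$$

Call $j$ *flat* if $|\nabla z_j(0)|<1/(16N\ell)$. In that case $z_j\in\Sigma$ at all such points whose imaginary part has norm at most $8N\ell$. For every other $j$,

$$|\partial_\xi z_j/\alpha_j-1|\le1/10,\qquad|\partial_yz_j|\le2\nu|\alpha_j|.$$

Call such a $j$ *distant* if $|z_j(x)|>5s|\alpha_j|$, and *active* otherwise.

If $j$ is distant, then $|z_j-z_j(x)|\le|z_j(x)|/2$ for $|\xi|\le2s$, so $z_j\in\Sigma$ there. By Lemma A.2, $\mathcal D_\ell F_j$ is negligible for flat and distant $j$ at all real points with $|\xi|\le s$ and $|y|\le y_0$.

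If $j$ is active, then $\xi\mapsto\xi-z_j(\xi,y)/\alpha_j$ is a contraction of the disc $|\xi|\le6s$. Its fixed point $\zeta_j(y)$ is holomorphic for $|y|<y_0$ and real for real $y$. Moreover,

$$|z_j(\zeta_j(y)+t,y)-\alpha_jt|\le|\alpha_jt|/10\qquad(t\in\mathbb C,\ |t|\le8s).\tag{4.15}$$

In particular, this value of $z_j$ lies in $\Sigma$ for real $t$, even when $y$ is complex. For active $j$, define

$$G_j(\xi,y)=e^{-N\xi^2/s^2}\int_{-8s}^{8s}(\phi_\ell-\phi_{2\ell})(\xi-\zeta_j(y)-t)\,F_j(\zeta_j(y)+t,y)\,dt.$$

This function is entire in $\xi$ and holomorphic in $y$. At real points it has the following properties.

- If $|\xi|>s$, it is negligible because of the Gaussian factor.
- If $|\xi|\le s$, it differs negligibly from $e^{-N\xi^2/s^2}\mathcal D_\ell F_j$, since the range of $\zeta_j+t$ contains $[-2s,2s]$.
- If $|\xi|\le s$ and $|\xi-\zeta_j(y)|\ge20N\ell$, it is negligible. Indeed, (4.15) gives $z_j\in\Sigma$ on the disc of radius $4N\ell$ about $\xi$, so Lemma A.2 applies.

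By (4.13), $\sup_\xi|\sum_jG_j(\xi,y)|\le3N$ whenever $x+yv$ is good.

Let $\tilde\zeta_j$ be the Taylor polynomial of $\zeta_j$ of degree $p$. For $|y|\le2\theta$, Cauchy's estimates give $|\zeta_j-\tilde\zeta_j|\le6s/(NQ)\le\ell$. Put

$$\varphi_j(\xi,y)=\frac1{3N}G_j\big(\ell\xi+\tilde\zeta_j(\theta y),\theta y\big)$$

for active $j$, and $\varphi_j=\tilde\zeta_j=0$ for the others.

For $|\operatorname{Im}\xi|<1$ and $|y|<2$, the argument of the convolution kernel has imaginary part at most $2\ell$. The argument of the Gaussian factor has imaginary part at most $7s$. Hence $|\varphi_j|\le e^{60N}$. By the properties above, $\varphi_j$ is negligible at real points with $|\xi|\ge60N$.

In view of (4.14), Lemma 4.2 applies with the polynomials $\tilde\zeta_j(\theta y)/\ell$. It gives $|\mathcal D_\ell F(x)|\le3NK_0+1\le K_1$, which proves (4.11).

**Step 5.** *The last scale.* Take $k=k_*$ and $x=0$, so that $s<16N\ell$ and $y_0\le N\ell$. Define

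$$\Psi(y)=\sum_{j\text{ not active}}\int_{-s}^s\phi_\ell(t)F_j(t,y)\,dt+\sum_{j\text{ active}}\int_{-8s}^{8s}\phi_\ell(\zeta_j(y)+t)F_j(\zeta_j(y)+t,y)\,dt.$$

By Step 4, and because $|\zeta_j|\le96N\ell$, this function is holomorphic and bounded by $e^{CN}$ for $|y|<y_0$. For real $y$ it is within $1$ of $\mathcal P_\ell F(yv)$.

Now (4.13), (4.14) and Lemma A.1(b) give $|\mathcal P_\ell F(0)|\le CN$. With (4.12), we conclude that $|F(0)|\le CNK_1\le K$. $\square$

### 4.4. Proof of convergence rates

*Proof of Theorem 3.3.* Put

$$\varepsilon=\sqrt\lambda,\qquad t^2=C_1\varepsilon^{-1}HJ\log H,\qquad M=C_2Kt,$$

with $C_1,C_2$ large. By (3.3), we may assume $m\ge\varepsilon^{-2}M^2(W^2\log(WR)+\log(1/\tau))$. We work on the event of Lemma A.3. For every pair with $\widehat L_\lambda(u,f)\le C_0\lambda$, that lemma gives

$$\|[w]_M\|_{L^2}+q\|[\nabla w]_M\|_{L^2}+\|[r]_M\|_{L^2}\le C\varepsilon,\qquad\|[h]_M\|_{L^2}+\|[\nabla h]_M\|_{L^2}\le C.\tag{4.16}$$

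The norms are over $\Omega$, and $C$ does not depend on $C_1$ or $C_2$.

Let $F$ range over $u,\Delta u,f,\partial_if$, and also over $\partial_iu$ if $q=1$. Put $E=\{x\in\Omega:\max_F|F(x)|>t\}$. By (4.16) and Chebyshev's inequality, $|E|\le C/t^2$. Thus

$$\kappa:=H|E|\log H\le C\varepsilon/(C_1J).\tag{4.17}$$

For each of the $O(\log H)$ radii $s=2^{-i}\rho\ge H^{-1/2}$, $i\ge0$, define the open set

$$Z_s=\{x:|E\cap B(x,s)|>(s/2)^{d-2}/H\}.$$

Let $Z=\bigcup_sZ_s$ and $U=\Omega_\varepsilon\setminus Z$. Since $\rho\le\varepsilon$, condition (3.2) holds at every point of $U$. Theorem 3.2 gives $|F|\le Kt$ on $U$. For large $C_2$, the truncations in (4.16) are therefore inactive on $U$, and (2.2) follows.

It remains to construct the cutoff. A maximal $2s$-separated subset of $Z_s$ has at most $CH|E|s^{2-d}$ points. Hence the $s$-neighborhood $Z_s^+$ of $Z_s$ has measure at most $CH|E|s^2$.

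Choose a smooth $\chi_s:\mathbb R^d\to[0,1]$ that vanishes on $Z_s$, with $1-\chi_s$ supported in $Z_s^+$ and $|D^i\chi_s|\le Cs^{-i}$ for $i=1,2$. Put $\chi=\prod_s\chi_s$. Summing geometric series gives $|\nabla\chi|^2+|\Delta\chi|\le C\max_ss^{-2}\mathbf 1_{Z_s^+}$. Therefore

$$|\{\chi\ne1\}|+\|\nabla\chi\|_{L^2}^2+\|\Delta\chi\|_{L^1}\le C\kappa,\qquad\|\Delta\chi\|_{L^2}^2\le CH\kappa.$$

This proves (2.3) for $q=1$. For $q=0$ there are three cases.

- If $J=WR^a$, then $|w|\le CJ$, so $\|w\Delta\chi\|_{L^1(U)}\le CJ\kappa\le C\varepsilon$.
- If $J=H$, then $\|w\Delta\chi\|_{L^1(U)}\le C\varepsilon(H\kappa)^{1/2}\le C\varepsilon$.
- If $J=H^{d/2-1}$, then (4.17) with large $C_1$ makes every $Z_s$ empty, and $\chi\equiv1$.

Theorem 2.1 now gives the first assertion.

For the second, apply (4.3) with $\omega=\sqrt\lambda$ to $u^\dagger$ and $f^\dagger$, and then Lemma 4.1. If $W,R\ge\lambda^{-C}$, this produces networks within $C\sqrt\lambda$ of $u^\dagger$ and $f^\dagger$ in $C^2$. Their empirical risk is at most $C\lambda$, and hence so is the minimum. $\square$

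*Proof of Corollary 3.1.* The hypotheses give $\lambda^{-1}\le W=R^{o(1)}$.

If $\gamma<\gamma_q$, Theorem 3.1 with $\varepsilon=\lambda^2$ yields

$$\|\hat f\|_m^2\le C(\delta^2/\lambda+\lambda^3+\pi_\varepsilon/\lambda).$$

The right-hand side tends to $0$ in probability. Lemma A.3 with $M=1$ and $\tau=1/R$ then gives $\|\hat f\|_*\to0$.

If $\gamma>\gamma_q$, use choice (ii), for which $K=R^{\beta+o(1)}$. With $\tau=1/R$, the right-hand side of (3.3) is at most $R^{\gamma_q+4\beta+o(1)}$. Take $\beta$ small and apply Theorem 3.3. $\square$

## 5. Conclusions and Discussions

For the estimator of [7], a power of the weight bound in the sample size is unavoidable once the networks are rich enough to concentrate the source. The exponent has two origins. The narrowest round peak that the networks can form has radius about $R^{-(L-1/2)}$. The data then limit the codimension of the sets on which a source can be hidden: at most two when gradients are observed, and at most four when only values are observed.

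The results have three limitations.

- The exact exponent is proved for $\log W=o(\sqrt{\log R})$, because of the quasi-polynomial constant in Lemma 4.2. For arbitrary width and gradient data, our bound with polynomial dependence on $W$ contains $R^{2L}$ in place of $R^{2L-1}$.
- Errors are measured after clipping.
- The collapse concerns global minimizers of (2.1). It is not a lower bound for the inverse problem itself, and we make no claim about what gradient descent finds.

## Appendix A. Supplementary Lemmas

The Remez inequality [3, Theorem 5.1.1] states the following. If $P$ is a real polynomial of degree at most $D$, and $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|P|\le T_D(2|I|/|E|-1)\sup_E|P|,$$

where $T_D$ is the Chebyshev polynomial. Applying it to $\operatorname{Re}(e^{i\alpha}P)$ extends it to complex coefficients.

**Lemma A.1.** *(a) In this setting, $\sup_I|P|\le(4|I|/|E|)^D\sup_E|P|$.*

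*(b) Let $A,N,b\ge1$, and let $\varphi$ be holomorphic and bounded by $e^{AN}$ on $\{|y|<2s\}$. If $|\varphi|\le b$ on $[-s,s]$ outside a set of measure at most $s/N^2$, then $|\varphi|\le C(A)b$ on $[-s,s]$.*

*Proof.* Part (a) follows from $T_D(x)\le(2x)^D$ for $x\ge1$. In (b), the Taylor polynomial of degree $D=\lceil2AN\rceil$ is within $1$ of $\varphi$ on $[-s,s]$. Apply the Remez inequality together with $T_D(1+2N^{-2})\le e^{2D/N}$. $\square$

**Lemma A.2** (Gaussian-Damped Sinc Kernel, cf. [17]). *For $N\ge2$, let $\phi(t)=e^{-t^2/N}\sin t/(\pi t)$. Then*

$$|\phi(t+i\eta)|\le e^{|\eta|+\eta^2/N-t^2/N},\qquad\int_{|t|>N}|\phi|\le e^{-N}.$$

*If $\varphi$ is bounded by $B$ on $\mathbb R$, and is holomorphic and bounded by $B$ on $\{|t|<2N\}$, then*

$$\Big|\int_{\mathbb R}\phi\varphi-\varphi(0)\Big|\le CBe^{-N/4}.$$

*Proof.* The first two bounds are immediate. For the last, integrate over $[-N,N]$ along a path indented below $0$, and write $\sin t=(e^{it}-e^{-it})/2i$. Close the two contours by rectangles of height $N/2$ in the upper and lower half-planes, respectively. The residue contributes $\varphi(0)$, and the added sides contribute $O(Be^{-N/4})$. $\square$

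The last lemma is a standard one-sided concentration bound. For related localized bounds for physics-informed networks, see [13].

**Lemma A.3.** *Fix $M\ge1$. With probability at least $1-\tau$, for all $u,f\in\mathcal N$ and every $v\in\{w,\nabla w,r,h,\nabla h,f\}$,*

$$\|[v]_M\|_{L^2(\Omega)}\le C\Big(\|v\|_m+\frac1R+M\sqrt{\frac{W^2\log(WR)+\log(1/\tau)}m}\Big).$$

*Proof.* There are $O(W^2)$ parameters, each bounded by $R^a$. By the chain rule, $v$ depends on them with Lipschitz constant $(WR)^C$ in the supremum norm on $\Omega$. These functions therefore have a $1/R$-net whose cardinality has logarithm at most $CW^2\log(WR)$.

For $v$ in the net, $X=[v]_M^2/M^2$ takes values in $[0,1]$, so $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Markov's inequality,

$$\mathbb EX\le\frac2m\sum_iX(x_i)+\frac{2b}m$$

with probability at least $1-e^{-b}$. Take a union bound over the net. The triangle inequality and the fact that $[\cdot]_M$ is $1$-Lipschitz extend the estimate to all $v$. $\square$
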